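\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\N}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}

\title{Global Convergence of Discrete Physics-informed Neural Networks\\ at Fixed Width and Nearly Classical Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete physics-informed neural networks (PINNs) with transfer learning solve an evolution equation by training one network per time step, each time starting from the previous weights. Known convergence results either assume that these nonconvex problems are solved well or let the width tend to infinity. We prove convergence of the whole algorithm for deep networks of any fixed width and depth, with all weights trained by gradient descent. The networks have a weighted Fourier embedding and satisfy an Euler identity, as do power networks and tanh networks with a gated output. The equation is periodic, with a smooth solution and a linearization that is dissipative up to a constant. It may be parabolic, hyperbolic or dispersive. With time step $\tau$, with $M\le\tau^{-1/6}$ gradient steps per time step, and with a spatial resolution polynomial in $M$, the error is $O(\tau^2+M^{-\nu})$ for every $\nu$. Accuracy $\varepsilon$ therefore takes $O(\varepsilon^{-1/2-\beta})$ gradient steps in total for every $\beta>0$, almost the number of time steps of the Crank--Nicolson scheme itself. The training is not lazy: the weights converge to the solution of an explicit differential equation, along which every layer can travel arbitrarily far.
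\end{abstract}

\section{Introduction}
Time-dependent partial differential equations (PDEs) are a main target of physics-informed neural networks \cite{raissi}, and training is the main obstacle to solving them. Chen, Shan and Li \cite{chen} obtained accurate results at low cost with a method they call TL-DPINN. It discretizes time by the Crank--Nicolson scheme, minimizes the residual of each step over a network, and transfers the trained weights to the next step. Their error estimate contains, besides $\tau^2$ and a quadrature term, the largest training loss. Its constant depends on derivatives of the trained networks, which are assumed bounded.

This leaves two questions open. Does the training succeed? How many gradient steps does it need? Over one time step the weights change little, so the network is nearly linear in them. Over $1/\tau$ steps they change by an amount of order one. The tangent space of the network may then degenerate, and nothing in the method is designed to prevent this. Moreover, finitely many gradient steps leave the high frequencies of the residual untrained, so the stability of the implicit scheme does not carry over to the computed solution.

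We answer both questions for a broad class of networks and equations. Our contributions are as follows.
\begin{itemize}
\item We identify the limit of the trained weights and prove that the tangent space never degenerates along it if the network satisfies an Euler identity. No condition on the width, the depth or the length of the time interval is needed (Theorem \ref{thm:lift}).
\item We prove the a priori estimate $O(\tau^2+M^{-\nu})$ for the fully discrete algorithm. Small losses and bounded derivatives are conclusions of the theorem (Theorem \ref{thm:main}).
\item We deduce that the total cost exceeds the number of Crank--Nicolson steps only by an arbitrarily small power of $1/\varepsilon$ (Corollary \ref{cor:cost}). This holds in a regime where all layers move (Proposition \ref{prop:move}).
\end{itemize}

\section{Related works}
\textbf{Sequential-in-time training.} Discrete PINNs were introduced in \cite{raissi}. Zhang et al.\ \cite{zhang} give a posteriori bounds for sequential training and single out tangent space collapse as a cause of failure. Lubich and Nick \cite{lubich} analyze implicit schemes solved by a few regularized Gauss--Newton iterations. Raviola and Peherstorfer \cite{raviola} add inertia to the weight dynamics. These bounds apply to general parametrizations, but, like the bound of \cite{chen}, they contain defects that are known only after the computation.

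\textbf{Convergence of training for PDEs.} Liu, Papapantoleon and Rou \cite{liu} prove convergence of a neural time-stepping method as the width and the training time tend to infinity. In the same limit, Sirignano, Spiliopoulos and Cohen \cite{sirignano} prove global convergence of PINNs for semilinear elliptic equations; see \cite{riedl} for second-order optimizers. These results concern wide shallow networks in the kernel, or lazy, regime \cite{jacot,chizat}. Here the hidden width is fixed and only the input embedding grows.

\textbf{Narrow networks.} For regression on a finite data set, a full-rank input or first layer can give global convergence for suitable architectures and initializations \cite{nguyen,cvb,chatterjee}. We also obtain surjectivity from the first layer. In our problem, however, the tangent kernel has no spectral gap, and the target moves and depends on earlier training errors.

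\textbf{Tools.} We use several classical ideas: path lifting under a growth bound \cite{hadamard}, spectral filters and source conditions for gradient descent \cite{engl}, regularity from translation invariance \cite{ebin}, and comparison of a scheme with a corrected smooth solution \cite{strang}.

\section{Numerical method}
\paragraph{Problem set-up}
On the torus $\T^d=(\R/2\pi\mathbb Z)^d$ with normalized measure we consider
\begin{equation}\label{eq:pde}
u_t=\N(u),\quad t\in[0,T],\qquad u(0)=u_0,
\end{equation}
where $\N$ has integer order $q\ge0$. Fix an integer $s>q+d/2$. We write $\ip\cdot\cdot$ for the $L^2$ pairing and $\norm{f}_r=\norm{(1-\Delta)^{r/2}f}_{L^2}$ for the norm of $H^r$.

\subsection{Fourier feature networks}
Let $\gamma_K(x)$ be the vector consisting of $1$ and the functions
\[
\sqrt2\,(1+|\mathbf k|^2)^{-s/2}\cos(\mathbf k\cdot x),\qquad
\sqrt2\,(1+|\mathbf k|^2)^{-s/2}\sin(\mathbf k\cdot x),\qquad 0<|\mathbf k|_\infty\le K,
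\]
with one $\mathbf k\in\mathbb Z^d$ from each pair $\pm\mathbf k$. The network is
\begin{equation}
u_\theta(x)=F(z(x),\vartheta),\qquad z(x)=W_1\gamma_K(x)\in\R^m,\qquad \theta=(W_1,\vartheta).
\end{equation}
The function $F:\R^m\times\R^{m'}\to\R$ contains all later layers, and $\vartheta$ contains their weights. It stays fixed as the accuracy increases.

The Frobenius norm of $W_1$ equals $\norm z_s$. We may therefore regard $\theta=(z,\vartheta)$ as an element of the Hilbert space
\[
\cP=H^s(\T^d;\R^m)\times\R^{m'},
\]
whose norm we denote by $|\cdot|$. The actual weights form the subspace $\cP_K$ where $z$ has degree at most $K$, and $\Pi_K$ is the orthogonal projection onto it. The initial weights $\theta_{\rm in}=(z_{\rm in},\vartheta_{\rm in})$ are fixed, with $z_{\rm in}$ a trigonometric polynomial. We put $u_{\rm in}=u_{\theta_{\rm in}}$.

\subsection{Discrete PINN with transfer learning}
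\paragraph{Initial condition}
Fitting $u_0$ is itself a nonconvex problem, and we solve it by time stepping too. Extend the solution to $[-1,0]$ by $u(t)=u_0+t(u_0-u_{\rm in})$. Let $1/\tau$ be an integer, $t_n=n\tau$ and $N_t=\lfloor T/\tau\rfloor$. Put $\N_n=\N$ for $n\ge0$, and let $\N_n$ be the constant map with value $u_0-u_{\rm in}$ for $n<0$.

\paragraph{Training}
Let $x_1,\dots,x_{N_r}$ be the uniform grid with $N_x$ points per direction, so that $N_r=N_x^d$. We use the Crank--Nicolson loss of \cite{chen},
\begin{equation}\label{eq:loss}
\mathcal L^{n+1}(\theta)=\frac1{2N_r}\sum_{i=1}^{N_r}\left|\frac{u_\theta-u_{\theta^n}}\tau-\N_n\Big(\frac{u_\theta+u_{\theta^n}}2\Big)\right|^2(x_i).
\end{equation}

\begin{algorithm}[h]
\caption{TL-DPINN with $M$ gradient steps per time step}\label{alg}
$\theta^{-1/\tau}\leftarrow\theta_{\rm in}$\;
\For{$n=-1/\tau,\dots,N_t-1$}{
$\theta\leftarrow\theta^n$\;
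\For{$j=1,\dots,M$}{$\theta\leftarrow\theta-\eta\tau^2\nabla\mathcal L^{n+1}(\theta)$, with the Euclidean gradient in $(W_1,\vartheta)$\;}
$\theta^{n+1}\leftarrow\theta$\;}
\end{algorithm}

\begin{remark}
All weights are fine-tuned, as in the main experiments of \cite{chen}. The factor $\tau^2$ in the learning rate cancels the factor $\tau^{-2}$ in the loss. Algorithm \ref{alg} differs from those experiments in the decaying amplitudes of the embedding, in the fitting of $u_0$, and in using a fixed number of plain gradient steps.
\end{remark}

\section{Theoretical result}
We make three assumptions. Let $S_y$ denote translation by $y\in\T^d$.

\begin{assumption}\label{as:diss}
There is $\Lambda\ge0$ such that $\ip{\N'(u(t))e}{e}\le\Lambda\norm e_0^2$ for all $t\in[0,T]$ and $e\in H^s$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The solution $u$ is $C^\infty$ on $[0,T]\times\T^d$, and $F$ is $C^\infty$. The map $(y,\varphi)\mapsto S_y\N(S_{-y}\varphi)$ is $C^\infty$ from $\T^d\times H^s$ to $H^{s-q}$, with derivatives of every order bounded on bounded sets.
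\end{assumption}

\begin{assumption}[Euler identity]\label{as:euler}
There are $X\in\R^{m\times m}$, $b\in\R^m$ and $\kappa\in C^\infty(\R)$ such that
\begin{equation}\label{eq:euler}
\nabla_zF(z,\vartheta)\cdot(Xz+b)=\kappa(F(z,\vartheta))\qquad\text{for all }(z,\vartheta)\in\R^m\times\R^{m'},
\end{equation}
and $\kappa$ has no zero on an interval containing all values of $u_{\rm in}$ and $u$.
\end{assumption}

The monotonicity assumed in \cite{chen} implies the first assumption with $\Lambda=0$. The condition on $\N$ in the second holds whenever $\N(\varphi)$ is a smooth function of $x$ and of finitely many Fourier multipliers of order at most $q$ applied to $\varphi$, because $s-q>d/2$. The third holds if $F+c$ is homogeneous of positive degree in some of the components of $z$, where $c$ is a fixed offset with $u_{\rm in}+c>0$ and $u+c>0$. None of the assumptions refers to a trained network. Examples are given in Section \ref{sec:cons}.

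Let $\Phi:\cP\to H^s$ be the map $\theta\mapsto u_\theta$. Its derivative is
\[
J(\theta)(\zeta,\chi)=g_\theta\cdot\zeta+\nabla_\vartheta F(z,\vartheta)\cdot\chi,\qquad g_\theta(x)=\nabla_zF(z(x),\vartheta).
\]
Call $\theta$ \emph{regular} if $g_\theta(x)\ne0$ for every $x$. In that case $J(\theta)$ maps $\cP$ onto $H^s$, and we write $J(\theta)^+$ for its right inverse of minimal norm. The \emph{lift} of $u$ is the solution, among regular weights, of
\begin{equation}\label{eq:lift}
\bar\theta'(t)=J(\bar\theta(t))^+u_t(t),\qquad\bar\theta(-1)=\theta_{\rm in}.
\end{equation}
It satisfies $\Phi(\bar\theta(t))=u(t)$. It does not depend on $\tau$, $\eta$, $M$, $K$ or $N_x$.

\begin{theorem}[No collapse]\label{thm:lift}
Under Assumption \ref{as:smooth}, the lift exists on all of $[-1,T]$ in each of the following cases.
\begin{enumerate}
\item[(a)] Assumption \ref{as:euler} holds.
\item[(b)] $F=\alpha\,(F_0-F_0(z_{\rm in},\vartheta_{\rm in}))$, where $F_0$ is any smooth network, $z_{\rm in}$ is constant, $\nabla_zF_0(z_{\rm in},\vartheta_{\rm in})\ne0$, and $\alpha$ exceeds a threshold depending only on $F_0,\theta_{\rm in},u,T,s$.
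\end{enumerate}
\end{theorem}

\begin{theorem}[Convergence]\label{thm:main}
Let Assumptions \ref{as:diss} and \ref{as:smooth} hold. Suppose that Assumption \ref{as:euler} holds or, more generally, that the lift exists on $[-1,T]$. Then there is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$ and every integer $\nu\ge1$, there are constants $C$ and $M_0$ with the following property. If
\begin{equation}\label{eq:cond}
M\ge M_0,\qquad\tau\le M^{-6},\qquad K\ge M^5,\qquad N_x\ge K^2,
\end{equation}
then the weights computed by Algorithm \ref{alg} satisfy, for all $n\le N_t$,
\begin{equation}\label{eq:main}
\norm{u_{\theta^n}-u(t_n)}_0\le C(\tau^2+M^{-\nu}),\qquad|\theta^n-\bar\theta(t_n)|\le C(\tau+M^{-\nu}).
\end{equation}
Moreover $\norm{u_{\theta^n}-u(t_n)}_s\le CM^{1/2}(\tau^2+M^{-\nu})$ and $\sqrt{\mathcal L^n(\theta^n)}\le CM(\tau^2+M^{-\nu})$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:proofs}. The first rests on rescaling the first layer by a different factor at each point $x$. By \eqref{eq:euler}, this produces any desired change of the output at a cost that is linear in $|\theta|$.

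For the second, let $\Theta=JJ^*$ be the tangent kernel. To leading order, $M$ gradient steps replace the equation by $u_t=Q\N(u)$ with $Q=I-(I-\eta\Theta)^M$. The linearized equation is dissipative, up to $\Lambda$, for the quadratic form $\ip{Q^{-1}e}e$. We show that this form changes at a rate independent of $M$ as the weights move.

\begin{remark}\label{rem:ext}
For a system of equations, take one network per component. Then $J$ is block diagonal and the proofs are unchanged. For a given $\nu$, the proofs use only finitely many derivatives of $F$, and their number depends only on $\nu$, $s$ and $d$.
\end{remark}

\section{Consequences}\label{sec:cons}
\subsection{Benchmark equations}
Integration by parts verifies Assumption \ref{as:diss} for the equations in Table \ref{tab:eq}. The first four are the benchmarks of \cite{chen}, posed on the torus, with the Navier--Stokes velocity $\mathcal Bu$ recovered from the vorticity $u$ by the Biot--Savart law. The assumption also holds for symmetric hyperbolic systems $u_t=\sum_iA_i(x,u)\partial_iu$, and for fully nonlinear equations $u_t=f(x,u,\nabla u,\nabla^2u)$ whose linearization is degenerate parabolic. In each case $T$ may be any time up to which the solution is smooth.

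\begin{table}[h]
\centering
\caption{Equations covered by Theorem \ref{thm:main}. The coefficients $c_i$ are positive.}\label{tab:eq}
\begin{tabular}{lll}
\toprule
Equation&$\N(u)$&$\Lambda$\\\midrule
Reaction--diffusion&$c_1u_{xx}+c_2u^2$&$2c_2\sup|u|$\\
Allen--Cahn&$c_1u_{xx}+c_2u(1-u^2)$&$c_2$\\
Kuramoto--Sivashinsky&$-c_1uu_x-c_2u_{xx}-c_3u_{xxxx}$&$\frac12c_1\sup|u_x|+c_2^2/(4c_3)$\\
2D Navier--Stokes&$c_1\Delta u-\mathcal Bu\cdot\nabla u$&$\sup|\nabla u|$\\
2D Euler&$-\mathcal Bu\cdot\nabla u$&$\sup|\nabla u|$\\
Korteweg--de Vries&$-u_{xxx}-6uu_x$&$3\sup|u_x|$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Network architectures}
Fix $c$ with $u+c>0$, and take any initial weights with $u_{\rm in}+c>0$.

\paragraph{Power networks.}
Let $\sigma(t)=t^p$ with an integer $p\ge2$, and set
\begin{equation}\label{eq:power}
h_1=\sigma(z),\qquad h_l=\sigma(W_lh_{l-1})\quad(1<l<L),\qquad F=W_Lh_{L-1}-c.
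\end{equation}
For arbitrary widths, \eqref{eq:euler} holds with $X=I$, $b=0$ and $\kappa(F)=p^{L-1}(F+c)$. One may also add a separate block of $z$ to the input of each hidden layer $l$, which provides biases. Then $X$ equals $p^{l-1}I$ on that block. By Remark \ref{rem:ext}, the activation $\max(t,0)^p$ is covered when $p$ is large enough in terms of $\nu$, $s$ and $d$.

\paragraph{Gated output.}
Let $z=(z',z'')$ and let $Z(z',\vartheta)$ be the last hidden layer of any smooth network, such as the tanh ``modified MLP'' used in \cite{chen}. Set $F=z''\cdot Z(z',\vartheta)-c$. Then \eqref{eq:euler} holds with $X$ the projection onto $z''$, $b=0$ and $\kappa(F)=F+c$. The usual linear output layer corresponds to a constant $z''$. Thus every smooth network is covered once its output weights are allowed to depend on $x$ through the embedding.

\paragraph{Unmodified tanh networks.}
These are covered by Theorem \ref{thm:lift}(b), with an output scale that does not depend on the accuracy. Without that scale we obtain convergence as long as the lift exists. We do not know whether it always exists up to time $T$.

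\subsection{Feature learning}
By \eqref{eq:main}, the displacement of the trained weights converges to that of the lift. The following version of the balance law of \cite{du} shows that it can be large in every layer.

\begin{proposition}\label{prop:move}
For the network \eqref{eq:power}, there is a function $\mu$ such that along the lift
\[
|W_l(t)|^2=|W_l(-1)|^2+p^{L-l}\mu(t)\quad(1\le l\le L),\qquad
\sup_x|u(t,x)+c|\le C\prod_{l=1}^L|W_l(t)|^{p^{L-l}},
\]
where $C$ depends only on $s,d,p,L$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:kernel}, $\bar\theta'=J^*\rho$ for some $\rho(t)\in H^{-s}$. Since $F+c$ is homogeneous of degree $p^{L-l}$ in $W_l$, we have $\frac12\frac d{dt}|W_l|^2=p^{L-l}\ip\rho{u+c}$. This gives the identity. The inequality follows from $\sup|z|\le C\norm z_s$ and from $|\sigma(h)|\le|h|^p$ for vectors $h$.
\end{proof}

For example, take $u_t=\Delta u+u$ with $u_0>0$ and $c\ge0$. Then $\mu(t)\to\infty$, so the norm of every layer tends to infinity. Theorem \ref{thm:main} still applies on every finite interval.

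\subsection{Training efficiency}
\begin{corollary}\label{cor:cost}
Under the hypotheses of Theorem \ref{thm:main}, for every $\beta>0$, Algorithm \ref{alg} attains $L^2$ error $\varepsilon$ at all time nodes with $O(\varepsilon^{-\beta})$ weights and collocation points and $O(\varepsilon^{-1/2-\beta})$ gradient steps in total. If $\N$ is a differential operator, the same bound holds for the number of arithmetic operations and pointwise function evaluations.
\end{corollary}
\begin{proof}
Take $0<\beta'<1/6$, $M=\lceil\tau^{-\beta'}\rceil$, $K=M^5$, $N_x=K^2$ and $\nu\ge2/\beta'$. For small $\tau$, \eqref{eq:cond} holds and the error is $O(\tau^2)$. There are $O(M/\tau)$ gradient steps. For a differential operator each costs $O(K^dN_x^d)=O(M^{15d})$. Choose $\tau\asymp\varepsilon^{1/2}$ and $(15d+1)\beta'\le2\beta$.
\end{proof}

Even with exact solves, a second-order scheme generally needs of order $\varepsilon^{-1/2}$ time steps. Also, $M$ cannot stay bounded. For $d=1$, $F=z$, $\theta_{\rm in}=0$ and $u_0=\cos x$, one computes $u_0-u_{\theta^0}=(1-2^{-s}\eta)^M\cos x$ for every $\tau$. So at least of order $\log(1/\varepsilon)$ gradient steps per time step are needed.

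\section{Conclusion}
We have proved that gradient descent with transfer learning solves the successive Crank--Nicolson problems of a discrete PINN, for deep networks of fixed width whose layers may move far from their initial values. The method keeps second-order accuracy with a number of gradient steps per time step that grows more slowly than any prescribed power of $1/\tau$. The result is asymptotic: its constants depend on the solution, the network and the dimension, and the exponents in \eqref{eq:cond} are not optimized. Non-periodic boundaries, non-smooth solutions and adaptive optimizers are not treated.

\appendix
\section{Appendix}
\subsection{Table of Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
Notation&Meaning\\\midrule
$\cP^k$, $|\cdot|_k$&$H^{s+k}(\T^d;\R^m)\times\R^{m'}$ and its norm\\
$J^*$, $\Theta$&The adjoint $H^{-s}\to\cP$ of $J$ for the $L^2$ pairing, and $\Theta=JJ^*$\\
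$P$, $Q$&$P=I-\eta\Theta$ and $Q=I-P^M$, acting on $L^2$\\
$B$&$\eta\sum_{j<M}J^*P^j$, so that $Q=JB$ and $B=J^+Q$\\
$[e]$&$(M\norm e_0^2+\norm e_s^2)^{1/2}$\\
$[e]_\theta$&$M^{1/2}\norm{Q(\theta)^{-1/2}e}_0$\\
$u_n$, $f_n$, $A_n$&$u(t_n)$, $\N_n(u_n)$ and $\N_n'(u_n)$\\
$\ip\cdot\cdot_{\rm grid}$&The mean of a product over the collocation points\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Theoretical Analysis}\label{app:proofs}
We use the standard facts that $H^r$ is an algebra for $r>d/2$, and that $\Phi:\cP\to H^s$ is smooth with all derivatives bounded on bounded sets.

\subsubsection{Proof of Theorem \ref{thm:lift}}
\begin{proof}
By Lemma \ref{lem:kernel}, $J^+$ is smooth on the open set of regular weights. So \eqref{eq:lift} can be solved locally from any regular point, on each of the intervals $[-1,0]$ and $[0,T]$. Since $JJ^+=I$, we have $\Phi(\bar\theta(t))=u(t)$.

(a) The values of the extended solution lie in a compact interval on which $\kappa\ne0$. By \eqref{eq:euler}, $\theta_{\rm in}$ is regular. The function $\psi=u_t/\kappa(u)$ is bounded in $H^s$ on $[-1,T]$. At $\bar\theta(t)=(z,\vartheta)$, identity \eqref{eq:euler} gives
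\[
J\big(\psi\,(Xz+b),0\big)=\psi\,\kappa(u)=u_t.
\]
Since $J^+u_t$ is the preimage of least norm,
\[
|\bar\theta'|\le\norm{\psi\,(Xz+b)}_s\le C(1+|\bar\theta|).
\]
By Gr\"onwall's inequality, $\bar\theta$ and $\bar\theta'$ are bounded on the interval of existence. Hence $\bar\theta$ has a limit in $\cP$ at the right endpoint. This limit is regular, because $|g_{\bar\theta}|\,|Xz+b|\ge|\kappa(u)|\ge\min|\kappa(u)|>0$ pointwise. The solution therefore continues up to $T$.

(b) Here $u_{\rm in}=0$ for every $\alpha$, so the extended solution does not depend on $\alpha$. On a small closed ball around $\theta_{\rm in}$, independent of $\alpha$, all weights are regular and $\norm{J^+}\le C/\alpha$. For large $\alpha$ the lift cannot reach the boundary of this ball by time $T$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}
\paragraph{Conventions.}
Fix $\varrho>0$ so small that $|g_\theta(x)|$ is bounded away from zero on
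\[
U=\{\theta\in\cP:\ |\theta-\bar\theta(t)|<\varrho\text{ for some }t\in[-1,T]\}.
\]
Choose $\eta_0$ with $\eta_0\norm J_{\cP\to L^2}^2\le1$ on $U$. Then $0\le P,Q\le I$.

We assume \eqref{eq:cond} throughout. Constants may depend on the equation, the solution, the network, $\eta$ and the indices $k,\nu$. They do not depend on $\tau,M,K,N_x$, on the time index $n$, or on the iteration index $j\le M$. Each estimate is claimed for $M$ above a threshold with the same dependence. A family of weights or functions is \emph{uniformly smooth} if, in this sense, it is bounded in $\cP^k$ or $H^k$ for every $k$.

\paragraph{One training step.}
Let $\theta\in U$, let $\varphi$ lie in a fixed ball of $H^s$ containing $\Phi(U)$, and write $J=J(\theta)$. For $v\in\cP$ put
\[
y(v)=\frac{\Phi(\theta+\tau v)-\Phi(\theta)}\tau,\qquad R(v)=y(v)-\N_n\big(\varphi+\tfrac\tau2y(v)\big),
\]
\[
D(v)=R'(v)=\Big(I-\tfrac\tau2\N_n'\big(\varphi+\tfrac\tau2y(v)\big)\Big)J(\theta+\tau v).
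\]
We consider three gradients in $\cP$:
\[
G^0(v)=J^*(Jv-\N_n(\varphi)),\qquad G^1(v)=D(v)^*R(v),\qquad
\ip{G(v)}w_\cP=\ip{R(v)}{D(v)\Pi_Kw}_{\rm grid}.
\]
Here $D^*:L^2\to\cP$ is the adjoint of $D$. The first gradient is linearized, the second has no spatial discretization, and the third is the one the algorithm uses.

Let $V^0,V^1,V$ be the results of $M$ steps of size $\eta$ from $v=0$ with these gradients. Put $Y^0=JV^0$, $Y^1=y(V^1)$ and $Y=y(V)$. All six are functions of $(\theta,\varphi)$, and we suppress their dependence on $n$. The substitution $\theta=\theta^n+\tau v$ turns Algorithm \ref{alg} into
\begin{equation}\label{eq:step}
\theta^{n+1}=\theta^n+\tau V(\theta^n,u_{\theta^n}),\qquad u_{\theta^{n+1}}=u_{\theta^n}+\tau Y(\theta^n,u_{\theta^n}).
\end{equation}
The linearized residual after $j$ steps is $-P^j\N_n(\varphi)$. Therefore
\begin{equation}\label{eq:lin}
V^0=B(\theta)\N_n(\varphi),\qquad Y^0=Q(\theta)\N_n(\varphi).
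\end{equation}
As operators from $L^2$ to $\cP$,
\begin{equation}\label{eq:B}
\norm{B(\theta)}\le(\eta M)^{1/2},\qquad\norm{B(\theta)-B(\theta')}\le CM^2|\theta-\theta'|.
\end{equation}
The first bound follows from $(1-(1-\eta\lambda)^M)^2/\lambda\le\eta M$ for $0<\eta\lambda\le1$. The second follows term by term from $\norm P\le1$. Up to a constant, the same bounds hold for $Q=JB:L^2\to H^s$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\nu\ge4$. Put $\epsilon_*=\tau^2+M^{-\nu}$. Let $\tilde\theta^n$ be the comparison sequence of Lemma \ref{lem:shadow}. A subscript $n$ on $J^+,P,Q,B$ or $[\cdot]$ means evaluation at $\tilde\theta^n$. Set
\[
e^n=u_{\theta^n}-u_n,\qquad\delta^n=\theta^n-\tilde\theta^n,\qquad a_n=|\delta^n|+\norm{e^n}_s.
\]
These vanish at $n=-1/\tau$. Suppose that $a_n\le M^{-3}$. Then $\theta^n$, $\tilde\theta^n$ and $\tilde\theta^{n+1}$ lie in the ball of radius $\varrho$ around $\bar\theta(t_n)$.

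\emph{Step 1: error equations.} Subtract the relations of Lemma \ref{lem:shadow} from \eqref{eq:step}. By Lemma \ref{lem:pert}, replacing $V,Y$ by $V^0,Y^0$ in the resulting differences costs $O(a_n/M)$. Also $\N_n(u_{\theta^n})=f_n+A_ne^n+O(a_n^2)$ in $L^2$, and $M^2a_n^2\le a_n/M$. Thus \eqref{eq:lin} and \eqref{eq:B} give
\begin{align*}
(\delta^{n+1}-\delta^n)/\tau&=B_nA_ne^n+(B(\theta^n)-B_n)f_n+O(a_n/M+\epsilon_*)\quad\text{in }\cP,\\
(e^{n+1}-e^n)/\tau&=Q_nA_ne^n+(Q(\theta^n)-Q_n)f_n+O(a_n/M+\epsilon_*)\quad\text{in }H^s.
\end{align*}
By Lemma \ref{lem:filter}(c), $[P(\theta^n)^Mf_n]+[P_n^Mf_n]\le C(a_n+\epsilon_*)$. Recall that $Q=I-P^M$, that $B=J^+-J^+P^M$, that $J^+$ is Lipschitz, and that $\norm\cdot_s\le[\cdot]\le CM^{1/2}\norm\cdot_s$. We obtain
\begin{align}
\delta^{n+1}&=\delta^n+\tau J_n^+Q_nA_ne^n+\tau\,O(a_n+\epsilon_*),\label{eq:delta}\\
e^{n+1}&=e^n+\tau Q_nA_ne^n+\tau\xi^n,\qquad[\xi^n]\le C(a_n+M^{1/2}\epsilon_*).\label{eq:e}
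\end{align}

\emph{Step 2: the function error.} Assumption \ref{as:diss} applies to every $A_n$, since $A_n=0$ for $n<0$. Using $\tau M\le1$ and Lemma \ref{lem:filter}(a), we have for $e\in H^s$
\begin{align*}
[e+\tau Q_nA_ne]_n^2&=[e]_n^2+2\tau M\ip{A_ne}e+\tau^2M\ip{Q_nA_ne}{A_ne}\\
&\le[e]_n^2+2\Lambda\tau M\norm e_0^2+C\tau\norm e_s^2\le(1+C\tau)[e]_n^2.
\end{align*}
Since $|\tilde\theta^{n+1}-\tilde\theta^n|\le C\tau$, Lemma \ref{lem:filter}(b) and \eqref{eq:e} give
\begin{equation}\label{eq:rec1}
[e^{n+1}]_{n+1}\le(1+C\tau)[e^n]_n+C\tau(a_n+M^{1/2}\epsilon_*).
\end{equation}

\emph{Step 3: the weight error.} Put $\omega^n=\delta^n-J_n^+e^n$. The terms containing $A_n$ in \eqref{eq:delta} and \eqref{eq:e} cancel in its increment:
\[
\omega^{n+1}-\omega^n=\tau\,O(a_n+\epsilon_*)-\tau J_n^+\xi^n-(J_{n+1}^+-J_n^+)e^{n+1}.
\]
Hence
\begin{equation}\label{eq:rec2}
|\omega^{n+1}|\le|\omega^n|+C\tau\big(a_n+\norm{e^{n+1}}_s+M^{1/2}\epsilon_*\big).
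\end{equation}

\emph{Step 4: conclusion.} Let $\mathcal E_n=[e^n]_n+|\omega^n|$. Then $a_n\le C\mathcal E_n$, and \eqref{eq:rec1} and \eqref{eq:rec2} give
\[
\mathcal E_{n+1}\le(1+C\tau)\mathcal E_n+C\tau M^{1/2}\epsilon_*.
\]
If $a_i\le M^{-3}$ for all $i\le n$, it follows that $\mathcal E_{n+1}\le CM^{1/2}\epsilon_*\le CM^{-7/2}$. Thus $a_{n+1}\le M^{-3}$ for large $M$. By induction, $\mathcal E_n\le CM^{1/2}\epsilon_*$ for all $n$.

Lemma \ref{lem:filter}(a) now gives $\norm{e^n}_0\le C\epsilon_*$ and $\norm{e^n}_s\le CM^{1/2}\epsilon_*$. Further, $|\theta^n-\bar\theta(t_n)|\le a_n+C\tau\le C(\tau+M^{1/2-\nu})$. This proves \eqref{eq:main}, since $\nu$ is arbitrary.

Finally, by \eqref{eq:trunc} below, the residual in \eqref{eq:loss} at $\theta^{n+1}$ equals $(e^{n+1}-e^n)/\tau+O(a_n+a_{n+1}+\tau^2)$ in $H^{s-q}\subset C^0$. By \eqref{eq:e} and \eqref{eq:B} this is $O(M\epsilon_*)$.
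\end{proof}

\subsubsection{Lemmas Used in the Proofs}
\begin{lemma}\label{lem:kernel}
For regular $\theta$, the operator $\Theta:H^{-s}\to H^s$ is an isomorphism, $J^+=J^*\Theta^{-1}$, and
\[
\norm{\Theta^{1/2}\rho}_0\asymp\norm\rho_{-s}\quad(\rho\in L^2),\qquad\norm{\Theta^{-1/2}f}_0\asymp\norm f_s\quad(f\in H^s).
\]
The constants, and all derivatives of $\Theta^{-1}$ and $J^+$ in $\theta$, are bounded on sets where $|\theta|$ and $1/\min_x|g_\theta|$ are bounded.
\end{lemma}
\begin{proof}
The first component of $J^*\rho$ is $(1-\Delta)^{-s}(g\rho)$, with $g=g_\theta$. Multiplication by $g/|g|^2\in H^s$ is bounded on $H^s$, hence on $H^{-s}$. So
\[
\norm\rho_{-s}\le C\norm{g\rho}_{-s}\le C|J^*\rho|\le C'\norm\rho_{-s}.
\]
Since $\ip{\Theta\rho}\rho=|J^*\rho|^2$, this gives the first equivalence and, by the Lax--Milgram lemma, the isomorphism. The second equivalence follows by duality. The right inverse $J^*\Theta^{-1}$ takes values in $(\ker J)^\perp$, so it is $J^+$. Derivatives of $\Theta^{-1}$ are sums of products of $\Theta^{-1}$ and derivatives of $\Theta$.
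\end{proof}

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item[(a)] Let $k\ge0$ be an integer. Let $\theta\in U$ and $\tau v$ be bounded in $\cP^k$, and let $\varphi$ be bounded in $H^{s+k}$. Then $\N_n(\varphi)\in H^k$ and the operators
\[
J:\cP^k\to H^{s+k},\quad J^*:H^{k-s}\to\cP^k,\quad\Theta^{-1}:H^{s+k}\to H^{k-s}
\]
are bounded, and they are Lipschitz in $\varphi\in H^{s+k}$ and $\theta\in\cP^k$ on convex sets. Moreover
\begin{equation}\label{eq:DJ}
\norm{D(v)-J}_{\cP^k\to H^k}+\norm{D(v)^*-J^*}_{H^k\to\cP^k}\le C\tau(1+|v|_k).
\end{equation}
\item[(b)] On each of $[-1,0]$ and $[0,T]$, the lift is a $C^\infty$ curve in every $\cP^k$.
\item[(c)] Let $\theta\in U$ be uniformly smooth. Then $\Theta^l:L^2\to H^{2sl}$ and its inverse are bounded for each integer $l\ge0$. If $k$ is a multiple of $2s$ and $\nu\ge0$ is an integer, then
\begin{equation}\label{eq:decay}
\norm{P^jf}_k\le C(1+j)^{-\nu}\norm f_{k+2s\nu}.
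\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let translations act on $\cP$ through $z$. An element $a$ of $H^r$ or $\cP$ has $k$ more derivatives exactly when $y\mapsto S_ya$ is $C^k$. Consider a map $\Psi$ between products of such spaces, and suppose that $\Psi_y(a)=S_y\Psi(S_{-y}a)$ is smooth in $(y,a)$ with bounded derivatives. Differentiate $S_y\Psi(a)=\Psi_y(S_ya)$ at $y=0$. For $|\alpha|\le k$, this writes $\partial_x^\alpha\Psi(a)$ as a finite sum of terms
\[
\partial_y^{\alpha_0}\partial_a^l\Psi_y(a)\big|_{y=0}\,(\partial_x^{\alpha_1}a,\dots,\partial_x^{\alpha_l}a),\qquad|\alpha_0|+\dots+|\alpha_l|\le k.
\]
So $\Psi$ remains bounded, and Lipschitz on convex bounded sets, when $k$ derivatives are added to both its domain and its target.

The hypothesis on $\Psi$ holds for $\Phi$, which commutes with translations, and for $\N_n$ by Assumption \ref{as:smooth}. It is preserved by composition, differentiation and taking adjoints, where an operator-valued map is viewed as a function of its argument and of the vector it acts on. It holds for $\Theta^{-1}$ by Lemma \ref{lem:kernel}. Finally, $D(v):\cP\to L^2$ is such a function of $(\theta,\varphi,\tau v,\tau)$, and it equals $J$ when the last two arguments vanish. This gives \eqref{eq:DJ}.

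(b) The curve $S_y\bar\theta$ solves \eqref{eq:lift} with data $S_y\theta_{\rm in}$ and $S_yu_t$, which depend smoothly on $y$. By smooth dependence on parameters for differential equations in $\cP$, the map $(t,y)\mapsto S_y\bar\theta(t)$ is $C^\infty$ on each interval.

(c) By (a), $\Theta:H^{2sl}\to H^{2s(l+1)}$ is an isomorphism with uniform bounds for every $l\ge0$. Hence $\norm f_{2sl}\asymp\norm{\Theta^{-l}f}_0$. Now \eqref{eq:decay} follows from $\lambda^\nu(1-\eta\lambda)^j\le C(1+j)^{-\nu}$ for $0\le\eta\lambda\le1$.
\end{proof}

\begin{lemma}\label{lem:filter}
Let $\theta,\theta'\in U$ and $e\in H^s$.
\begin{enumerate}
\item[(a)] $[e]_\theta\asymp[e]$.
\item[(b)] If the segment from $\theta$ to $\theta'$ lies in $U$, then $[e]_{\theta'}\le\exp(C|\theta-\theta'|)\,[e]_\theta$.
\item[(c)] If $\theta'$ and $f$ are uniformly smooth, then $[P(\theta)^Mf]\le C(|\theta-\theta'|+M^{-\nu})$.
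\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $0<\eta\lambda\le1$,
\[
\max\Big(M,\frac1{\eta\lambda}\Big)\le\frac M{1-(1-\eta\lambda)^M}\le M+\frac1{\eta\lambda}.
\]
Apply the spectral theorem and Lemma \ref{lem:kernel}.

(b) Let a dot denote differentiation along the segment at unit speed. Since $\dot\Theta:H^{-s}\to H^s$ is bounded, Lemma \ref{lem:kernel} gives $|\ip{\dot\Theta\rho}{\rho'}|\le C\norm{\Theta^{1/2}\rho}_0\norm{\Theta^{1/2}\rho'}_0$. We have $\dot Q=\eta\sum_{j<M}P^j\dot\Theta P^{M-1-j}$. By the Cauchy--Schwarz inequality and $P^{2j}\le P^j$,
\[
|\ip{\dot Q\rho}\rho|\le C\eta\sum_{j<M}\norm{\Theta^{1/2}P^j\rho}_0^2\le C\eta\sum_{j<M}\ip{\Theta P^j\rho}\rho=C\ip{Q\rho}\rho.
\]
Hence $Q(\theta')\ge\exp(-C|\theta-\theta'|)\,Q(\theta)$. The claim follows from the formula $\norm{Q^{-1/2}e}_0^2=\sup_{\rho\ne0}\ip e\rho^2/\ip{Q\rho}\rho$.

(c) By Lemma \ref{lem:reg}(c), $f=\Theta(\theta')^{\nu+1}\rho$ with $\norm\rho_0\le C$. The map $\theta\mapsto\Theta(\theta)^{\nu+1}$ is Lipschitz with values in the operators $L^2\to H^s$. So by Lemma \ref{lem:kernel},
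\[
f=\Theta(\theta)^{\nu+1}\rho+\Theta(\theta)^{1/2}\rho',\qquad\norm{\rho'}_0\le C|\theta-\theta'|.
\]
Also $[e]\asymp\norm{(M+\Theta(\theta)^{-1})^{1/2}e}_0$. The claim follows from the spectral theorem and the bounds
\[
(M\lambda+1)\lambda^{2\nu+1}(1-\eta\lambda)^{2M}\le CM^{-2\nu-1},\qquad(M\lambda+1)(1-\eta\lambda)^{2M}\le C.\qedhere
\]
\end{proof}

The next two lemmas use the quadrature estimate
\begin{equation}\label{eq:quad}
|\ip f{f'}_{\rm grid}-\ip f{f'}|\le CN_x^{-r}\norm f_r\norm{f'}_r,\qquad r>d/2.
\end{equation}
It holds because the error is the sum of the Fourier coefficients of $ff'\in H^r$ over $N_x\mathbb Z^d\setminus\{0\}$.

\begin{lemma}\label{lem:pert}
On $|v|\le M$, the differences $G-G^0$ and $G^1-G^0$ and their first derivatives in $(v,\theta,\varphi)$ are $O(M^{-4})$. All three iterations stay in this ball. The first derivatives in $(\theta,\varphi)\in\cP\times H^s$ of
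\[
V-V^0\in\cP,\qquad V^1-V^0\in\cP,\qquad Y-Y^0\in H^s
\]
are $O(1/M)$.
\end{lemma}
\begin{proof}
We have $y(v)=\int_0^1J(\theta+t\tau v)v\,dt$. So the following bounds hold for $|v|\le M$, also for the first derivatives in $(v,\theta,\varphi)$:
\[
y-Jv=O(\tau M^2),\quad Jv-\N_n(\varphi)=O(M),\quad R-(Jv-\N_n(\varphi))=O(\tau M^2),\quad D-J=O(\tau M).
\]
The first has values in $H^s$ and the others in $H^{s-q}\subset C^0$.

Replacing $R$ by $Jv-\N_n(\varphi)$ and $D$ by $J$ therefore changes $G$ and $G^1$ by $O(\tau M^2)$ in $C^1$. Replacing the grid pairing by the integral then costs $O(M/N_x)$, by \eqref{eq:quad}. For $w=(\zeta,\chi)$ we have $J(I-\Pi_K)w=g_\theta\cdot(I-\Pi_K)\zeta$ and $\norm{(I-\Pi_K)\zeta}_0\le K^{-s}|w|$. So removing $\Pi_K$ costs $O(M/K)$ in $C^1$. By \eqref{eq:cond} the total is $O(M^{-4})$.

Let $\Gamma$ be $G-G^0$ or $G^1-G^0$, let $v_j$ be the corresponding iterates, and let $v_j^0$ be the linearized ones. As in \eqref{eq:B}, $|v_j^0|\le CM^{1/2}$, and the derivative of $v_j^0$ in $(\theta,\varphi)$ is $O(M^2)$. The difference $w_j=v_j-v_j^0$ satisfies
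\[
w_{j+1}=(I-\eta J^*J)w_j-\eta\Gamma(v_j),\qquad\norm{I-\eta J^*J}\le1.
\]
By induction, $|w_j|\le CjM^{-4}$ and $|v_j|\le M$. Let a dot denote a derivative in a unit direction of $(\theta,\varphi)$. Then
\[
|\dot w_{j+1}|\le|\dot w_j|+C|w_j|+CM^{-4}(1+M^2+|\dot w_j|),
\]
and hence $|\dot w_M|\le C/M$. Finally $Y-Y^0=(y(V)-JV)+Jw_M$. Since $|\dot V|\le CM^2$, its derivative is $O(\tau M^4+1/M)=O(1/M)$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\theta\in U$ be uniformly smooth and let $\varphi=u_n$. Then, for all $k$ and $\nu$,
\[
|V^1-V^0|_k\le C\tau,\qquad|V-V^1|\le CM^{-\nu},\qquad\Big\|Y-\frac{u_{n+1}-u_n}\tau\Big\|_s\le C(\tau^2+M^{-\nu}).
\]
\end{lemma}
\begin{proof}
It suffices to treat positive multiples $k$ of $2s$. Let $v_j$ be the iterates for $G^1$. Put $R_j=R(v_j)$ and $D_j=D(v_j)$, and let $\bar D_j$ be the average of $D$ on the segment from $v_j$ to $v_{j+1}$. Then $R_0=-f_n$ is uniformly smooth, and $R_{j+1}=R_j-\eta\bar D_jD_j^*R_j$. With $E_j=\eta(\Theta-\bar D_jD_j^*)$, this gives
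\begin{equation}\label{eq:duhamel}
v_j=-\eta\sum_{i<j}D_i^*R_i,\qquad R_j=P^jR_0+\sum_{i<j}P^{j-1-i}E_iR_i.
\end{equation}

\emph{Step 1: boundedness.} By \eqref{eq:decay}, the $P^j$ are uniformly bounded on $H^k$. Let $C_0$ bound $\norm{P^jR_0}_k$. Suppose that $|v_i|_k\le M^2$ and $\norm{R_i}_k\le C_0+1$ for $i<j$. By \eqref{eq:DJ} and \eqref{eq:duhamel}, $|v_j|_k\le CM\le M^2$. Then \eqref{eq:DJ} gives
\begin{equation}\label{eq:E}
\norm{E_i}_{H^k\to H^k}\le C\tau M^2\le CM^{-4}\qquad(i<j).
\end{equation}
So $\norm{R_j}_k\le C_0+CM^{-3}\le C_0+1$. By induction these bounds hold for all $j\le M$.

\emph{Step 2: decay.} We claim that
\begin{equation}\label{eq:Rdecay}
\norm{R_j}_k\le C(1+j)^{-\nu}\qquad\text{for all }k,\nu\text{ and }j\le M.
\end{equation}
Step 1 is the case $\nu=0$. Suppose the claim holds for some $\nu$ and all $k$. By \eqref{eq:decay} and \eqref{eq:E}, the $H^k$ norm of the last sum in \eqref{eq:duhamel} is at most
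\[
CM^{-4}\sum_{i<j}(j-i)^{-\nu-2}(1+i)^{-\nu}\le CM^{-4}(1+j)^{-\nu}\le C(1+j)^{-\nu-1}.
\]
The term $P^jR_0$ obeys the last bound too, by \eqref{eq:decay}. This proves \eqref{eq:Rdecay}.

It follows from \eqref{eq:duhamel} that the $v_j$ are uniformly smooth. So $D_j^*-J^*$ and $E_j$ are in fact $O(\tau)$, and the same sum gives $\norm{R_j-P^jR_0}_k\le C\tau(1+j)^{-2}$. Therefore
\[
|V^1-V^0|_k\le\eta\sum_{j<M}\big(|(D_j^*-J^*)R_j|_k+|J^*(R_j-P^jR_0)|_k\big)\le C\tau.
\]

\emph{Step 3: spatial discretization.} For $w\in\cP$,
\[
\ip{(G-G^1)(v_j)}w_\cP=\ip{R_j}{D_j\Pi_Kw}_{\rm grid}-\ip{R_j}{D_j\Pi_Kw}+\ip{(\Pi_K-I)G^1(v_j)}w_\cP.
\]
Since $|\Pi_Kw|_k\le CK^k|w|$, the difference of the first two terms is at most $C(K/N_x)^k|w|\le CK^{-k}|w|$ by \eqref{eq:quad}. The last term is at most $CK^{-k}|w|$, because $G^1(v_j)$ is bounded in $\cP^k$. By Lemma \ref{lem:pert}, the map $v\mapsto v-\eta G(v)$ has Lipschitz constant $1+CM^{-4}$ on $|v|\le M$. Thus
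\[
|V-V^1|+\norm{Y-Y^1}_s\le CMK^{-k},
\]
which is $O(M^{-\nu})$ for large $k$.

\emph{Step 4: time discretization.} Put $y_*=(u_{n+1}-u_n)/\tau$. Taylor expansion at the midpoint gives
\begin{equation}\label{eq:trunc}
\norm{y_*-\N_n(u_n+\tfrac\tau2y_*)}_k\le C\tau^2.
\end{equation}
The function $Y^1$ is uniformly smooth, and $Y^1-\N_n(u_n+\frac\tau2Y^1)=R_M$. Subtracting and using \eqref{eq:Rdecay}, we find
\[
\norm{Y^1-y_*}_k\le C(\tau^2+M^{-\nu})+C\tau\norm{Y^1-y_*}_{k+2s}.
\]
Apply this twice and use $\norm{Y^1-y_*}_{k+4s}\le C$. This gives $\norm{Y^1-y_*}_k\le C(\tau^2+M^{-\nu})$. Together with Step 3 it proves the last assertion.
\end{proof}

The computed weights need not be uniformly smooth, so Lemma \ref{lem:smooth} does not apply to them. The last lemma constructs uniformly smooth weights that follow the algorithm up to a very small defect.

\begin{lemma}\label{lem:shadow}
For every $\nu$ there is a uniformly smooth sequence $\tilde\theta^n$, starting at $\theta_{\rm in}$, with $|\tilde\theta^n-\bar\theta(t_n)|\le C\tau$ and
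\begin{align*}
\tilde\theta^{n+1}&=\tilde\theta^n+\tau V(\tilde\theta^n,u_n)+\tau\,O(M^{-\nu})&&\text{in }\cP,\\
u_{n+1}&=u_n+\tau Y(\tilde\theta^n,u_n)+\tau\,O(\tau^2+M^{-\nu})&&\text{in }H^s.
\end{align*}
\end{lemma}
\begin{proof}
Put $Z_n(\theta)=(V^1-V^0)(\theta,u_n)$. Define sequences $\theta_{(i)}^n$, all starting at $\theta_{\rm in}$, by $\theta_{(0)}^n=\bar\theta(t_n)$ and
\begin{equation}\label{eq:picard}
\theta_{(i+1)}^{n+1}=\theta_{(i+1)}^n+\tau J(\theta_{(i+1)}^n)^+f_n+\tau Z_n(\theta_{(i)}^n),\qquad0\le i\le\nu.
\end{equation}

We claim that $|\theta_{(i)}^n-\bar\theta(t_n)|_k\le C\tau$ for every $k$. Suppose this holds for $i$. Then $\theta_{(i)}^n$ is uniformly smooth by Lemma \ref{lem:reg}(b), so $|Z_n(\theta_{(i)}^n)|_k\le C\tau$ by Lemma \ref{lem:smooth}. Since $f_n$ is the right derivative of $u$ at $t_n$, Lemma \ref{lem:reg}(b) also gives
\[
\bar\theta(t_{n+1})=\bar\theta(t_n)+\tau J(\bar\theta(t_n))^+f_n+O(\tau^2)\quad\text{in }\cP^k.
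\]
By Lemma \ref{lem:reg}(a), the distance $r_n=|\theta_{(i+1)}^n-\bar\theta(t_n)|_k$ satisfies $r_{n+1}\le(1+C\tau)r_n+C\tau^2$ as long as $r_n<\varrho$. Hence $r_n\le C\tau$ for all $n$, which proves the claim for $i+1$.

Let $d_i=\max_n|\theta_{(i+1)}^n-\theta_{(i)}^n|$. By Lemma \ref{lem:pert}, $Z_n$ has Lipschitz constant $C/M$ on the ball of radius $\varrho$ around $\bar\theta(t_n)$. Subtracting consecutive instances of \eqref{eq:picard} and applying the discrete Gr\"onwall inequality gives $d_i\le Cd_{i-1}/M$. So $d_\nu\le CM^{-\nu}$.

Set $\tilde\theta^n=\theta_{(\nu+1)}^n$. Then
\[
(\tilde\theta^{n+1}-\tilde\theta^n)/\tau=J(\tilde\theta^n)^+f_n+Z_n(\tilde\theta^n)+O(M^{-\nu}).
\]
At $(\tilde\theta^n,u_n)$ we have $J^+f_n-V^0=J^+P^Mf_n=O(M^{-\nu})$ by \eqref{eq:decay}. The right-hand side is therefore $V^1(\tilde\theta^n,u_n)+O(M^{-\nu})$. Both relations now follow from Lemma \ref{lem:smooth}.
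\end{proof}

\end{document}
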